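\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Velocity jump processes: a direct proof of ergodicity\\ by reversing a single flight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and complete proof of the ergodic theorem of Monmarch\'e, Weisman,
Lagard\`ere and Piquemal for the Langevin diffusion with velocity jumps. Reversing time
between two consecutive jumps gives the equilibrium of the chain of post-jump states.
Birkhoff's theorem for this chain then yields, together, the absence of explosion, the
convergence of time averages from every initial condition, and the value of the limit.
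No Lyapunov function, Doeblin bound, hypoellipticity or generator is used. The same
argument applies to repulsive singular forces.
\end{abstract}

\section{Introduction}

Molecular dynamics (MD) estimates canonical averages by time averages along a long
trajectory, and spends much of its effort on long-range forces. To reduce this cost,
Monmarch\'e, Weisman, Lagard\`ere and Piquemal \cite{MWLP} keep only part of the force in a
Langevin diffusion and replace the rest by random reflections of the velocity, of the kind
used in \cite{PdW,BVD}. Their BOUNCE integrator is justified by Theorem~1 of \cite{MWLP}:
for periodic $\mathcal C^2$ forces, this hybrid process is ergodic with respect to the
canonical measure.

The proof in \cite{MWLP} is presented as a sketch. It combines a Lyapunov function,
hypoelliptic regularity, a local Doeblin bound and the ergodic theory of Harris processes.
A full version has three more points to settle. The jump rates, which the sketch treats as
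bounded, grow with the velocity, so that a localization is needed. Explosion must be
excluded. Finally, the invariant measure must be identified, since invariance of the
canonical measure is only checked formally on the generator, following \cite{Walks}. This
last step is known to be delicate for velocity jump processes \cite{DGM}. More recently,
Gouraud, Journel and Monmarch\'e \cite{GJM} proved exponential convergence for a related
process by hypocoercivity in Sobolev spaces. They require smooth potentials, a
coordinate-wise splitting of the force and smooth jump rates, which excludes the rates of
\cite{MWLP}.

This paper replaces all these steps by one identity for a single flight, that is, a piece of
trajectory between two jumps. The closest earlier argument is due to Deligiannidis,
Bouchard-C\^ot\'e and Doucet \cite{DBD}. For the Bouncy Particle Sampler, whose flights are
straight lines, they found the equilibrium of the post-jump chain, and our formula for it is
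theirs. The link between such a chain and the continuous-time process goes back to Costa
\cite{Costa}, and the addition of fictitious jumps at rate one to Dufour and Costa \cite{DC}.
The use of Birkhoff's theorem in place of Harris theory follows Asmussen and Glynn \cite{AG};
see also \cite{BVD}. Reversibility up to a velocity flip \cite{AL}, reversal of Langevin
path weights \cite{CG} and Girsanov comparison with the force-free dynamics (as in
\cite{FHGP}) are classical. Our contribution is to see that, for a diffusive flight, the
Girsanov weight and the probability of not jumping combine into a reversible weight, and that
this fact is enough to prove the whole theorem.

We first describe the dynamics and the three textbook results that we use. We then state and
prove the theorem. A last section, which is not needed for that proof, treats singular forces,
a case left aside in \cite{MWLP}.

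\section{Method}

\subsection{The sampling problem}

Let $d=3N$ and $\T=\R/\mathbb Z$. A state is $x=(q,p)\in\T^d\times\R^d$, with velocity
$v=M^{-1}p$, where the mass matrix $M$ is symmetric positive definite. A prime denotes
transposition. The canonical measure $\mu$ at inverse temperature $\beta>0$ is the probability
law with density proportional to $e^{-\beta H}$, where
\[
H(q,p)=E_{pot}(q)+E_{kin}(p),\qquad E_{kin}(p)=\tfrac12\,p'M^{-1}p .
\]
We write $\mu(f)=\int f\,\dd\mu$ and $\bar f(q,p)=f(q,-p)$, so that $\mu(\bar f)=\mu(f)$.
The force is split as
\begin{equation}\label{split}
\nabla E_{pot}=F_0+F_1+\dots+F_K ,
\end{equation}
where the $F_i$ need not be gradients. The field $F_0$ drives the diffusion
\begin{equation}\label{sde}
\dd q_t=v_t\,\dd t,\qquad
\dd p_t=-F_0(q_t)\,\dd t-\gamma v_t\,\dd t+\sigma\,\dd w_t ,
\end{equation}
with $\gamma>0$, $\sigma^2=2\gamma/\beta$ and $w$ a standard Brownian motion on $\R^d$.

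\subsection{The jump mechanisms}

For $1\leqslant i\leqslant K$, the field $F_i$ acts through jumps $x\mapsto R_i(x)$ at rate
$\lambda_i(x)$, where
\[
\lambda_i(x)=\beta\max\big(0,v'F_i(q)\big),\qquad
R_i(x)=\Big(q,\ p-2\,\frac{v'F_i(q)}{F_i(q)'M^{-1}F_i(q)}\,F_i(q)\Big),
\]
and $R_i(x)=x$ if $F_i(q)=0$. At a fixed $q$ with $F_i(q)\neq0$, this is an orthogonal
reflection of $M^{-1/2}p$ which changes the sign of $v'F_i(q)$. Hence
\begin{equation}\label{refl}
R_i\text{ preserves }\mu\qquad\text{and}\qquad \lambda_i=\bar\lambda_i\circ R_i .
\end{equation}

\subsection{Three classical tools}

We use the following results (see \cite{KS} for the first and \cite{Durrett} for the others).

\begin{itemize}
\item \emph{Girsanov's theorem.} Let $F_0$ be bounded and Lipschitz. Let $\tilde X$ solve
\eqref{sde}, and let $Y_s=(q_s,p_s)$ solve the same equation with $F_0$ replaced by $0$, both
starting from $x$. For every measurable functional $\Phi\geqslant0$ of the path on $[0,t]$,
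\[
\E_x\Phi(\tilde X)=\E_x\big[\Phi(Y)D_t\big],\qquad
D_t=\exp\Big(-\frac1\sigma\int_0^tF_0(q_s)'\dd w_s-\frac1{2\sigma^2}\int_0^t|F_0(q_s)|^2\dd s\Big).
\]
\item \emph{Birkhoff's theorem.} If $(\xi_n)_{n\geqslant0}$ is a stationary sequence of
integrable real random variables, then $\frac1n\sum_{k<n}\xi_k$ converges almost surely to a
random variable with mean $\E\xi_0$.
\item \emph{L\'evy's zero--one law.} If $(\mathcal F_n)$ is a filtration and
$B\in\sigma(\bigcup_n\mathcal F_n)$, then $\Prob(B\mid\mathcal F_n)\to\mathbf 1_B$ almost surely.
\end{itemize}

\section{Theoretical settings}

\subsection{The process and the ergodic theorem}

The process $X$ of \cite{MWLP} is built one flight at a time. From $X_0=x$, run a solution
$\tilde X$ of \eqref{sde}, and draw standard exponential variables $\mathcal E_i$, independent
of each other and of $\tilde X$. Let $T_1$ be the first time at which one of the integrals
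$\int_0^t\lambda_i(\tilde X_s)\dd s$ exceeds its threshold $\mathcal E_i$. Set $X=\tilde X$ on
$[0,T_1)$ and, if $T_1<\infty$, set $X_{T_1}=R_i(\tilde X_{T_1})$ for the corresponding index
$i$. Repeating this from $X_{T_1}$ with fresh randomness defines the jump times
$0=T_0<T_1<\cdots$ and the process up to $\sup_nT_n$.

\begin{thm}\label{main}
Let $F_0$ be $\mathcal C^1$ and $F_1,\dots,F_K$ be continuous on $\T^d$. For every initial
condition, the process is almost surely defined for all times and, for every bounded
measurable $\varphi$,
\begin{equation}\label{erg}
\frac1t\int_0^t\varphi(X_s)\,\dd s\ \underset{t\to\infty}{\longrightarrow}\ \mu(\varphi)
\qquad\text{almost surely.}
\end{equation}
\end{thm}

This contains Theorem~1 of \cite{MWLP}, where all the $F_i$ are $\mathcal C^2$.

\subsection{A single flight}

We add a fictitious mechanism, $\lambda_{K+1}=1$ and $R_{K+1}(x)=x$, which also satisfies
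\eqref{refl}. This only inserts the points of an independent Poisson process in the list of
jump times. Indeed, at such a point the future Brownian increments are independent of the past,
and the unspent parts of the $\mathcal E_i$ are again independent standard exponential
variables. The law of $X$ is therefore unchanged. From now on the $T_n$ include the fictitious
jumps, and $\lambda=\sum_{i=1}^{K+1}\lambda_i\geqslant1$.

For measurable $f\geqslant0$, set
\[
Gf(x)=\int_0^\infty\E_x\Big[f(\tilde X_t)\,e^{-\int_0^t\lambda(\tilde X_s)\dd s}\Big]\dd t,
\qquad
Jf=\sum_{i=1}^{K+1}\lambda_i\,(f\circ R_i).
\]
Given $\tilde X$, the exponential factor is the probability that $T_1>t$, and its product with
$\lambda_i(\tilde X_t)$ is the density of a first jump of type $i$ at time $t$. Thus $T_1$ is
almost surely finite, and
\begin{equation}\label{flight}
\E_x\int_0^{T_1}f(X_t)\,\dd t=Gf(x),\qquad \E_xf(X_{T_1})=GJf(x),\qquad G\lambda=GJ1=1 .
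\end{equation}

\begin{lem}\label{key}
For all measurable $f,g\geqslant0$:
\begin{enumerate}
\item[(i)] for each $x$, $Gf(x)=0$ if and only if $\mu(f)=0$;
\item[(ii)] $\mu(\bar g\,Gf)=\mu(\bar f\,Gg)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Y_s=(q_s,p_s)$ be the force-free process. Since $\sigma\,\dd w=\dd p+\gamma v\,\dd s$,
$\gamma/\sigma^2=\beta/2$ and $\max(0,r)=(r+|r|)/2$, we have along $Y$
\begin{align*}
-\log D_t&=\frac\beta2\int_0^tv'F_0\,\dd s
 +\frac1{\sigma^2}\int_0^tF_0'\,\dd p+\frac1{2\sigma^2}\int_0^t|F_0|^2\dd s,\\
\int_0^t\lambda\,\dd s&=\frac\beta2\int_0^t\sum_{i=1}^Kv'F_i\,\dd s
 +\int_0^t\Big(1+\frac\beta2\sum_{i=1}^K|v'F_i|\Big)\dd s .
\end{align*}
By \eqref{split}, the first terms of the two right-hand sides add up to
$\frac\beta2(E_{pot}(q_t)-E_{pot}(q_0))$. Call $A_t$ the sum of the other terms. The path
$s\mapsto F_0(q_s)$ is $\mathcal C^1$, so an integration by parts gives
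\[
A_t=\frac{p_t'F_0(q_t)-p_0'F_0(q_0)}{\sigma^2}+\int_0^ta(Y_s)\,\dd s,\qquad
a=1+\frac\beta2\sum_{i=1}^K|v'F_i|+\frac{|F_0|^2-2p'(\partial_qF_0)v}{2\sigma^2},
\]
where $\partial_qF_0$ is the Jacobian matrix. By Girsanov's theorem,
\begin{equation}\label{weight}
Gf(x)=\int_0^\infty\E_x\Big[f(Y_t)\,
e^{-\frac\beta2\left(E_{pot}(q_t)-E_{pot}(q_0)\right)-A_t}\Big]\dd t .
\end{equation}

(i) Lift $q$ to $\R^d$ and put $\Gamma=\gamma M^{-1}$. Then
\[
p_t+\gamma q_t=p_0+\gamma q_0+\sigma w_t,\qquad
e^{t\Gamma}p_t=p_0+\sigma\int_0^te^{s\Gamma}\dd w_s .
\]
For $t>0$ this pair is a non-degenerate Gaussian vector, because $b_1+e^{s\Gamma}b_2$ vanishes
for all $s\in[0,t]$ only if $b_1=b_2=0$. So $Y_t$ has a positive density. As the weight in
\eqref{weight} is positive, (i) follows.

(ii) Start $Y$ from the probability law $\mu_0\propto e^{-\beta E_{kin}(p)}\dd q\,\dd p$, and
write $\mu=\kappa e^{-\beta E_{pot}}\mu_0$ with $\kappa$ a constant. By \eqref{weight},
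\begin{equation}\label{sym}
\mu(\bar g\,Gf)=\kappa\int_0^\infty\E_{\mu_0}\Big[\bar g(Y_0)f(Y_t)\,
e^{-\frac\beta2\left(E_{pot}(q_0)+E_{pot}(q_t)\right)-A_t}\Big]\dd t .
\end{equation}
Fix $t$. The reversed path $(q_{t-s},-p_{t-s})_{0\leqslant s\leqslant t}$ has the same law as
$(Y_s)_{0\leqslant s\leqslant t}$. Indeed, for both paths the momentum is a centred Gaussian
process with covariance $\beta^{-1}Me^{-|s-r|\Gamma}$ at times $s,r$, and the position is
obtained by integrating the velocity from a uniform point independent of the momentum path.
For the reversed path this point is $q_t$ which, given $(p_s)$, is a translate of $q_0$ on the
torus.

The reversal leaves the boundary term of $A_t$ unchanged, and also its integral term since
$\bar a=a$. It thus preserves the exponential in \eqref{sym}, while it turns
$\bar g(Y_0)f(Y_t)$ into $\bar f(Y_0)g(Y_t)$. This proves (ii).
\end{proof}

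\subsection{From one flight to the whole trajectory}\label{sec-proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By construction and \eqref{flight}, $Z_n=X_{T_n}$ is a Markov chain with kernel $Q=GJ$. Since
$\lambda$ grows at most linearly in $p$, the number $c=\mu(\bar\lambda)$ is finite. Let $\nu$
be the probability law $\bar\lambda\mu/c$. From \eqref{refl}, and from Lemma~\ref{key}(ii)
with $g=\lambda$,
\[
\mu(Jf)=\mu(\bar\lambda f)=c\,\nu(f),\qquad\qquad
c\,\nu(Gf)=\mu(\bar f\,G\lambda)=\mu(f).
\]
Hence $\nu(Qf)=\mu(Jf)/c=\nu(f)$, that is, $\nu$ is invariant for the chain.

By linearity we may assume $\varphi\geqslant0$. Put
\[
\xi_n=\int_{T_n}^{T_{n+1}}\varphi(X_s)\,\dd s,\qquad I_n=\xi_0+\dots+\xi_{n-1}.
\]
Given the history $\mathcal F_n$ of the first $n$ flights, $(\xi_{n+k})_{k\geqslant0}$ has the
law of $(\xi_k)_{k\geqslant0}$ under $\Prob_{Z_n}$. Under $\Prob_\nu$ the sequence is therefore
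stationary, with mean $m=\nu(G\varphi)=\mu(\varphi)/c$. By Birkhoff's theorem, each of the events
\[
\{\lim I_n/n\text{ exists and is}\leqslant m\},\qquad
\{\lim I_n/n\text{ exists and is}\geqslant m\}
\]
has positive $\Prob_\nu$-probability.

Let $B$ be either of them, and $h(x)=\Prob_x(B^c)$. Deleting the first terms of $(\xi_k)$ does
not affect $B$, so $\Prob(B^c\mid\mathcal F_n)=h(Z_n)$ for any initial law. In particular
$h=Qh=G(Jh)$ everywhere. Under $\Prob_\nu$, the variables $h(Z_n)$ all have the same law, and
they converge to $\mathbf 1_{B^c}$ by L\'evy's zero--one law. Thus
$\nu(h=0)=\Prob_\nu(B)>0$. So $G(Jh)$ vanishes at some point, and by Lemma~\ref{key}(i) it
vanishes at every point. Both events are then almost sure from every $x$, which means that
\[
I_n/n\longrightarrow\mu(\varphi)/c\qquad\Prob_x\text{-almost surely.}
\]
The case $\varphi=1$ reads $T_n/n\to1/c>0$, so the process is defined for all times. Finally,
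for $T_n\leqslant t<T_{n+1}$,
\[
\frac{I_n}{T_{n+1}}\ \leqslant\ \frac1t\int_0^t\varphi(X_s)\,\dd s\ \leqslant\ \frac{I_{n+1}}{T_n},
\]
and both bounds tend to $\mu(\varphi)$.
\end{proof}

\subsection{Interpretations}

The two lines that open the proof of Lemma~\ref{key} explain why a force may be traded for
jumps. Whether $F_i$ acts as a drift or through a jump rate, the part of the log-weight of a
flight that changes sign under reversal is the same, namely $-\frac\beta2\int v'F_i\,\dd s$.
Only the sum of the $F_i$ matters for the equilibrium, and this sum is a gradient.

The invariance of $\mu$ for the semigroup $(P_t)$ of $X$ was never used, and it now follows.
Taking expectations in \eqref{erg}, for $P_r\varphi$ and for $\varphi$, gives
\[
\mu(P_r\varphi)=\lim_{t\to\infty}\frac1t\int_0^tP_{s+r}\varphi(x)\,\dd s=\mu(\varphi).
\]

\section{Singular forces}

The proof used no bound on the weight in \eqref{weight}, only its positivity and its symmetry.
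It therefore extends to singular short-range forces.

\begin{thm}
Let $\mathcal O\subset\T^d$ be non-empty, open and connected, and let
$E_{pot}:\mathcal O\to\R$ have compact sublevel sets. Suppose that \eqref{split} holds on
$\mathcal O$, with $F_0$ of class $\mathcal C^1$ and $F_1,\dots,F_K$ continuous and bounded.
Then the conclusions of Theorem~\ref{main} hold on $\mathcal O\times\R^d$.
\end{thm}

For instance, $\mathcal O$ may be the set of configurations of $N$ distinct points of $\T^3$,
with a Lennard-Jones repulsion between each pair of atoms included in $F_0$.

\begin{proof}
Along \eqref{sde}, It\^o's formula gives
\[
\dd H=\Big(\sum_{i=1}^Kv'F_i-\gamma|v|^2+\frac\gamma\beta\operatorname{tr}M^{-1}\Big)\dd t
+\sigma v'\dd w .
\]
The drift is bounded above and $H$ is bounded below. By optional stopping, the probability that
$H$ reaches a level $r$ before time $t$ is $O(1/r)$. The sublevel sets of $H$ are compact, so
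$\tilde X$ stays in $\mathcal O\times\R^d$ for all times and \eqref{flight} holds. Since $c$ is
still finite, Section~\ref{sec-proof} applies as soon as Lemma~\ref{key} does.

Apply Girsanov's theorem to a $\mathcal C^1$ field on $\T^d$ that equals $F_0$ near
$\{E_{pot}\leqslant r\}$, keep only the paths whose position stays in this set, and let
$r\to\infty$. By monotone convergence, \eqref{weight} holds with the expectation restricted to
the event $\Omega_t=\{q_s\in\mathcal O\text{ for all }s\leqslant t\}$. This event is invariant
under reversal, so (ii) is proved as before.

For (i), we lift $Y$ to $\R^{2d}$. It is enough to show, for $t>0$ and
$x,y\in\mathcal O\times\R^d$, that $\Omega_t$ has positive probability for the Gaussian bridge
from $x$ to some lift of $y$. By Gaussian regression, $Y_s=W_s+C_sY_t$ on $[0,t]$, where the
matrices $C_s$ are deterministic and continuous in $s$, and the process $W$ is independent of
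$Y_t$. The bridge ending at $u$ is $W+Cu$. As $\mathcal O$ is open and connected, some smooth
curve in $\mathcal O$ has the initial and final positions and velocities prescribed by $x$ and
$y$. Let $(z_s)_{s\leqslant t}$ be its lift to $\R^{2d}$, with momentum $M\dot q$. It is the
force-free trajectory driven by a smooth $w$. The map $w\mapsto Y$ is continuous in the uniform
norm and the Wiener measure has full support, so $z$ lies in the support of $Y$, and
$z-Cz_t$ lies in that of $W$. With positive probability, the bridge $W+Cz_t$ is therefore so
close to $z$ that $\Omega_t$ holds.
\end{proof}

\section*{Conclusion and perspectives}

The ergodicity of the Langevin diffusion with velocity jumps follows from formula
\eqref{weight}: its symmetry identifies the equilibrium, and its positivity gives convergence
from every initial condition. The argument is qualitative, like the theorem it proves. Rates of
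convergence, and the bias of the discretized dynamics, still call for quantitative methods such
as Lyapunov functions or the hypocoercive estimates of \cite{GJM}.

\end{document}
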